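# Reading Shocks off the Extremal Ball: Generic Identification of Heavy-Tailed Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extremal ball summarizes the tail dependence of a market by two angles for each pair of assets. We ask whether these angles determine the shocks that drive the market. Consider a linear model with $p\ge2$ assets and $q$ independent shocks, each with balanced upper and lower tails. Directional tail dependence alone leaves the loadings free to rotate. We prove that the ball removes this freedom for almost every loading matrix whose sign pattern keeps full column rank after any one asset is deleted. When $q\le p-1$, all but an exponentially small fraction of sign patterns have this property. When $q\ge p$, identification fails almost everywhere, so the threshold is exact. Under the same sign condition, identification survives unknown heavy-tailed idiosyncratic shocks if $q\le p-3$, and also if $q=p-2$ and no two assets have equal or opposite sign vectors. Without idiosyncratic shocks, and with $2q\le p$, the ball determines the angular measure among all balanced regularly varying laws, again for almost every such loading matrix.

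*Keywords:* angular measure, extremal dependence, factor rotation, Ledermann bound, regular variation

## 1 Introduction

Factor models explain the joint movements of many assets by a smaller number of shocks. Their basic difficulty is that second moments do not identify the shocks, because a loading matrix and all its rotations produce the same covariances (Anderson and Rubin, 1956). The usual remedies impose zeros on the loadings, use higher-order information (Comon, 1994), or compare covariance matrices from two volatility regimes (Rigobon, 2003).

The same difficulty arises for extremes. The loadings of a heavy-tailed factor model are the atoms of its angular measure, and can be estimated from that measure (Janßen and Wan, 2020). In high dimensions, however, it is common to work with pairwise summaries, such as the Extremal Dependence Measure (EDM; Resnick, 2004; Larsson and Resnick, 2012). Cooley and Thibaud (2019) obtain factor models from completely positive decompositions of the matrix of these measures. Kiriliouk and Zhou (2022) use such decompositions to estimate failure probabilities. Both note that the decomposition is not unique.

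The pairwise identification results that we know concern nonnegative loadings with additional structure. Gissibl et al. (2018) assume a recursive model and some knowledge of its graph. Boulin and Bücher (2025) require, for each shock, a variable that responds to that shock alone. For nonnegative matrix factorizations in general, Huang et al. (2014) give a geometric sufficient condition for uniqueness, and Krone and Kubjas (2021) give a local rigidity criterion.

Financial returns have two tails. To study their Efficient Tail Hypothesis, Jiang et al. (2024) compute the EDM in two adjacent quadrants for each pair of assets, and plot the result on what they call the *extremal ball*. Their directional tail dependence (DTD) measure is proportional to the difference of the two values. They also draw the ball for the contemporaneous returns of 55 futures, and leave its interpretation to later work. We ask what this object determines: **can the shocks be recovered from the extremal ball?**

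For a balanced linear model with loading matrix $A$, the DTD measures are the entries of $AA^\top$, and so share the rotation problem. The sums of the two quadrant values give the entries of $|A||A|^\top$, where the absolute value is entrywise. We show that the two matrices together determine almost every $A$ whose matrix of signs has full column rank after any row is deleted. This allows $p-1$ shocks for $p$ assets, and $p$ shocks are almost never identified. No zero loading or ordering is required, and the signs need not be known.

We then allow an unknown idiosyncratic shock for every asset, and identify up to $p-2$ common shocks, with one further sign condition at $q=p-2$. Classical factor analysis stops at the Ledermann bound, about $p-\sqrt{2p}$ factors, and leaves the rotation undetermined even there. Finally, with at most $p/2$ shocks and no idiosyncratic terms, the same condition on the signs generically excludes every competing angular measure, whether or not it comes from a factor model.

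The main work is an induction which shows that the rank of the sign matrix controls the rank of a Jacobian. Two further ideas are borrowed from graph rigidity. The passage from finitely many solutions to one by deleting a row is in the spirit of Tanigawa (2015). The parity argument for non-uniqueness follows the strategy of Hendrickson (1992) and Gortler et al. (2010).

Section 2 introduces the ball and the model, and Section 3 states the results. Section 4 gives an example and a consequence for the Efficient Tail Hypothesis, and Section 5 concludes. Proofs are in Appendix A.

## 2 Extreme-value and factor-model background

Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, and let $\|\cdot\|$ be the Euclidean norm. Following Jiang et al. (2024), we write $X\in{\rm BRV}^p(2)$ if $n\mathbb P\{X/b_n\in\cdot\}$ converges vaguely, for some $b_n\to\infty$, to a measure $\nu$ on $\mathbb R^p\setminus\{0\}$ that is homogeneous of order $-2$ and satisfies $\nu\{x_i>1\}=\nu\{x_i<-1\}=1$ for all $i$. The angular measure $H$ is defined by
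$$\nu\{\|x\|>r,\ x/\|x\|\in\cdot\}=r^{-2}H(\cdot).$$

If $f\ge0$ is continuous and homogeneous of degree two, then $\int f\,{\rm d}H=\nu\{f>1\}$. Such integrals can therefore be computed from any subvector that contains the arguments of $f$. In particular, for all four choices of signs, the EDM satisfies
$$2\sigma(X_i^\pm,X_j^\pm)=\int\omega_i^\pm\omega_j^\pm\,{\rm d}H(\omega).$$
The DTD measure is
$$\lambda(X_i,X_j)=2\{\sigma(X_i^+,X_j^+)-\sigma(X_i^+,X_j^-)\}.$$

**Definition 2.1 (Extremal ball of a market).** The extremal ball of $X\in{\rm BRV}^p(2)$ is the labelled collection of angles $\theta_{X_i^\pm,X_j^\pm}=\cos^{-1}\{2\sigma(X_i^\pm,X_j^\pm)\}$, $i\ne j$.

These are the coordinates of the points that Jiang et al. (2024) plot for the pairs $(\pm X_i,X_j)$.

**Definition 2.2 (Balanced factor model).** Let $Z_1,\dots,Z_q,\varepsilon_1,\dots,\varepsilon_p$ be independent, with both tail probabilities of each variable asymptotic to $t^{-2}$ as $t\to\infty$. Let $A\in\mathbb R^{p\times q}$ have rows $a_i^\top$ with $\|a_i\|\le1$, and set
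$$X_i=a_i^\top Z+\psi_i\varepsilon_i,\qquad \psi_i=(1-\|a_i\|^2)^{1/2}.$$
We write $\mathcal A_1$ for the set of all such matrices. The subset $\mathcal A_0$ of matrices with unit rows describes the models without idiosyncratic shocks.

Only one of several independent heavy-tailed variables is large at a time. Hence $X\in{\rm BRV}^p(2)$, and $H$ puts mass $\|A_{\cdot k}\|^2$ on each of $\pm A_{\cdot k}/\|A_{\cdot k}\|$ and mass $\psi_i^2$ on each of $\pm e_i$ (see, e.g., Kulik and Soulier, 2020, Chapter 2). This measure is symmetric, so opposite quadrants give the same angle. The ball is therefore equivalent to the vector $\Gamma(A)\in\mathbb R^{p(p-1)}$ with coordinates
$$\Gamma^\pm_{ij}(A)=\cos\theta_{X_i^+,X_j^\pm}=\sum_{k=1}^q(a_{ik}a_{jk})^\pm,\qquad i<j.\tag{1}$$
Taking differences and sums gives
$$\Gamma^+_{ij}-\Gamma^-_{ij}=\lambda(X_i,X_j)=(AA^\top)_{ij},\qquad \Gamma^+_{ij}+\Gamma^-_{ij}=(|A||A|^\top)_{ij}.\tag{2}$$

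The tail index two is only a normalization. Suppose that raw returns follow such a model with a common index $\alpha$ and loadings $b_{ik}$. The marginal power transformation of Jiang et al. (2024) then produces the angular measure above, with $a_{ik}$ proportional within each row to ${\rm sgn}(b_{ik})|b_{ik}|^{\alpha/2}$.

## 3 Methodology

Section 3.1 defines identification and our condition on signs. Sections 3.2 and 3.3 treat the model without and with idiosyncratic shocks. Section 3.4 allows arbitrary competing laws, and Section 3.5 concerns recovery of the loadings.

### 3.1 Identification and sign patterns

Write $B\sim A$ if $B$ is obtained from $A$ by permuting columns and changing their signs. These operations do not change $H$.

**Definition 3.1 (Identification).** Let $\mathcal A$ be $\mathcal A_0$ or $\mathcal A_1$. A matrix $A\in\mathcal A$ is *identified in* $\mathcal A$ if every $B\in\mathcal A$ with $\Gamma(B)=\Gamma(A)$ satisfies $B\sim A$. It is *finitely identified* if there are only finitely many such $B$.

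The competitor $B$ may have any signs and any zeros, so models with fewer shocks are included. "Almost every" refers to Lebesgue measure on $\mathcal A_1$, and to the product of uniform measures on the spheres for $\mathcal A_0$.

**Definition 3.2 (Rank-redundancy).** A sign matrix $S\in\{-1,1\}^{p\times q}$ is *rank-redundant* if it has rank $q$ after any one row is deleted. Two sign vectors are *parallel* if they are equal or opposite.

Some condition on $S={\rm sgn}(A)$ is needed. If two columns of $S$ are equal, a small rotation of the corresponding columns of $A$ rotates those of $|A|$ in the same way, and leaves (2) unchanged. In particular, a model with positive loadings and $q\ge2$ is never identified.

Rank-redundancy is nevertheless typical. A uniformly random $n\times n$ sign matrix is singular with probability $O(0.999^n)$ (Kahn et al., 1995). Pad a random $S$ to $p-1$ columns and take a union bound over the deleted row. This shows that, uniformly in $q\le p-1$, only a fraction $O(p\,0.999^p)$ of sign matrices fail to be rank-redundant. For $q\ge p-2$, the fraction with two parallel rows is at most $p^22^{2-p}$.

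### 3.2 Common shocks

**Proposition 3.1 (Exact threshold).** *Let $p\ge2$ and $S\in\{-1,1\}^{p\times q}$. For almost every $A\in\mathcal A_0$ with sign matrix $S$, the following hold in $\mathcal A_0$.*

1. *If $S$ has rank $q$, then $A$ is finitely identified.*
2. *If $S$ is rank-redundant, then $A$ is identified.*
3. *If $q\ge p$, then $A$ is not identified. If $q>p$, it is not finitely identified.*

When $q=p$, the numbers of angles and parameters are both $p(p-1)$. Part 3 shows that a second solution then almost always exists. The value $q=p-1$ is attained for every $q\ge3$, since the matrix with rows $\mathbf 1$ and $\mathbf 1-2e_k$, $k=1,\dots,q$, is rank-redundant. See Appendix A.2 for the proof.

### 3.3 Idiosyncratic shocks

In $\mathcal A_1$, the common diagonal of the two matrices in (2) is unknown.

**Proposition 3.2 (Unknown idiosyncratic scales).** *Let $p\ge2$ and $S\in\{-1,1\}^{p\times q}$. For almost every $A\in\mathcal A_1$ with sign matrix $S$, the following hold in $\mathcal A_1$.*

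1. *Suppose that $S$ has rank $q$. If $q\le p-2$, or if $q=p-1$ and no two rows of $S$ are parallel, then $A$ is finitely identified.*
2. *Suppose that $S$ is rank-redundant. If $q\le p-3$, or if $q=p-2$ and no two rows of $S$ are parallel, then $A$ is identified, and hence so are $\psi_1,\dots,\psi_p$.*
3. *If $q\ge p$, then $A$ is not finitely identified.*

The proof is in Appendix A.3. For $q\ge4$, adding the row $\mathbf 1-2e_1-2e_2$ to the previous example gives a pattern that satisfies part 2 with $q=p-2$. We do not decide uniqueness at the single remaining value $q=p-1$.

With the DTD measures alone, (2) reduces to classical factor analysis. There, the idiosyncratic scales are generically unique if $(p-q)^2>p+q$, and generically not unique if the inequality is reversed (Shapiro, 1985; Bekker and ten Berge, 1997). For 55 assets this Ledermann bound is $q=45$, and the loadings are determined only up to rotation. Proposition 3.2 determines the scales and the rotation with as many as 53 shocks.

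### 3.4 Identification among all tail laws

The next result places no model assumption on the competitor (see Appendix A.4 for the proof).

**Proposition 3.3 (The ball determines the joint tail).** *Let $S$ be rank-redundant and $2q\le p$. For almost every $A\in\mathcal A_0$ with sign matrix $S$, every $X'\in{\rm BRV}^p(2)$ with the same extremal ball as $AZ$ has the same angular measure as $AZ$.*

For such a market, the pairwise angles fix the limiting probability of every joint extreme event, including events that involve all $p$ assets.

### 3.5 Recovering the loadings

Let $d(A,B)=\min_{B'\sim B}\|A-B'\|$, with the Frobenius norm.

**Proposition 3.4 (Stability).** *Assume the conditions of Proposition 3.1(2) with $\mathcal A=\mathcal A_0$, or those of Proposition 3.2(2) with $\mathcal A=\mathcal A_1$. For almost every $A\in\mathcal A$ with sign matrix $S$, there is $C_A<\infty$ such that*
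$$d(A,B)\le C_A\|\Gamma(B)-\Gamma(A)\|\qquad\text{for all }B\in\mathcal A.$$
*Consequently, for any estimate $\widehat\Gamma$, a minimizer $\widehat A$ of $\|\Gamma(\cdot)-\widehat\Gamma\|$ over $\mathcal A$ satisfies $d(A,\widehat A)\le2C_A\|\widehat\Gamma-\Gamma(A)\|$.*

Thus $\widehat A$ inherits the convergence rate of the bivariate EDM estimators. The constant depends on $A$, and we claim no uniform bound for it. With many assets per shock, the exact ball can also be inverted by linear algebra.

**Proposition 3.5 (Explicit recovery).** *Suppose that $p\ge q^2$. Suppose also that there are $q(q-1)$ distinct assets $i=i(k,l,\pm)$, indexed by $k<l$ and a sign, with $s_{ik}s_{il}=\pm1$. For almost every $A\in\mathcal A_0$ with sign matrix $S$, the following holds.*

*Take any $F,G\in\mathbb R^{p\times q}$ with $FF^\top=AA^\top$ and $GG^\top=|A||A|^\top$, and denote their rows by $f_i^\top$ and $g_i^\top$. The pairs of symmetric matrices $(P,P')$ satisfying*
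$$f_i^\top Pf_i=g_i^\top P'g_i,\qquad i=1,\dots,p,\tag{3}$$
*form a space of dimension $q$. For almost every pair in this space, $P$ has distinct eigenvalues, and $FO\sim A$ for any orthogonal matrix $O$ of its eigenvectors.*

Both Gram matrices are known from (2), because their diagonals equal one. Linearizing quadratic equations and then diagonalizing is a familiar device in source separation (van der Veen and Paulraj, 1996). The two propositions are proved in Appendices A.5 and A.6.

## 4 Application

### 4.1 Two markets with the same ball

The smallest case of Proposition 3.1(3) is explicit. The matrices
$$A=\frac15\begin{pmatrix}3&4\\4&-3\end{pmatrix},\qquad B=\frac15\begin{pmatrix}4&3\\3&-4\end{pmatrix}$$
both give $\Gamma^+_{12}=\Gamma^-_{12}=12/25$. Yet $t^2\mathbb P\{X_1>3t,X_2>4t\}$ tends to $16/400$ under $A$ and to $9/400$ under $B$.

A third asset separates the two. Append the row $(1,1)/\sqrt2$ to $A$. To match $\Gamma^-_{13}=0$, a third row of $B$ must be nonnegative. To match $\Gamma^\pm_{23}$, it must then be $(4/3,3/4)/\sqrt2$, which is not a unit vector.

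### 4.2 Tracing tail inefficiency to individual shocks

Let $X=AZ$ with $A\in\mathcal A_0$, and let $Y$ be a future return with $(Z^\top,Y)^\top\in{\rm BRV}^{q+1}(2)$. We assume nothing else about how $Y$ depends on $Z$. Let $\lambda_X^\pm$ be the vector with entries $\lambda(\pm X_i,Y)$, and define $\lambda_Z^\pm$ likewise.

The joint limit measure is concentrated on points with at most one nonzero $z_k$. At such points, $x=Az$ and $|x|=|A||z|$. Multiplying by $y$ and integrating against the angular measure gives
$$\lambda_X^+-\lambda_X^-=A(\lambda_Z^+-\lambda_Z^-),\qquad\lambda_X^++\lambda_X^-=|A|(\lambda_Z^++\lambda_Z^-).$$

Under Proposition 3.1(2), the contemporaneous ball determines $A$, and both $A$ and $|A|$ almost always have full column rank. The lagged DTD measures used to test the Efficient Tail Hypothesis then determine every $\lambda(\pm Z_k,Y)$, up to the order and signs of the shocks. A violation of the hypothesis can thus be attributed to particular tails of particular unobserved shocks.

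## 5 Conclusion

In a balanced factor model, the difference of the two quadrant measures behaves like a covariance, and their sum supplies the information needed to fix the rotation. For generic loadings with typical signs, the ball identifies up to $p-1$ shocks and no more. With unknown idiosyncratic shocks it identifies up to $p-2$, and leaves finitely many solutions at $p-1$.

Several questions remain. Rank-redundancy is sufficient, but we have not characterized all identifying sign patterns. We do not know whether $2q\le p$ can be relaxed in Proposition 3.3. Our results concern population quantities and generic loadings, so matrices with exact zeros and the finite-sample behaviour of the estimators require separate study.

## Appendix A: Proofs

### A.1 Preliminaries

For a sign matrix $S$ and a real matrix $U$ of the same size, let $\Gamma_S(U)$ have coordinates
$$\Gamma_{ij}^\pm=\sum_{k:\,s_{ik}s_{jk}=\pm1}u_{ik}u_{jk},\qquad i<j.$$
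Extend (1) to all real matrices. Then $\Gamma(A)=\Gamma_S(|A|)$ whenever $A$ has sign matrix $S$. Let $\Phi$ and $\Phi_S$ be obtained from $\Gamma$ and $\Gamma_S$ by appending the $p$ squared row norms. Thus $\Phi(B)=\Phi(A)$ means that $BB^\top=AA^\top$ and $|B||B|^\top=|A||A|^\top$.

A matrix is *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every matrix is generic. If $A$ is generic, then so is $|A|$, and all minors of both are nonzero.

We call $\Gamma_S$ or $\Phi_S$ *nondegenerate* if its differential is injective at some point. The differential is then injective at every generic point. Changing the sign of a row or column of $S$, which we call *switching*, at most permutes the coordinates of these maps. It therefore preserves nondegeneracy.

Multiplying the rows of a matrix by fixed positive numbers rescales the coordinates of $\Phi$. Moreover, almost every element of $\mathcal A_0$ is the row normalization of a generic matrix. Statements about $\Gamma$ on $\mathcal A_0$ may thus be proved for $\Phi$ on $\mathbb R^{p\times q}$. We write $A_{(i)}$ for $A$ with row $i$ deleted.

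**Lemma A.1.** *Let $T$ be a sign matrix of full column rank, with columns indexed by $0,\dots,r$ and column $0$ equal to $\mathbf 1$. For any row $i$ and generic $(u_{jk})$, the matrix*
$$\big(\mathbb 1\{t_{jk}\ne t_{ik}\}\,u_{jk}\big)_{j\ne i,\ 1\le k\le r}$$
*has rank $r$.*

*Proof.* It suffices to check this when all $u_{jk}=1$. The vectors $(T_{\cdot0}-t_{ik}T_{\cdot k})/2$, $k=1,\dots,r$, are linearly independent and vanish in row $i$. Deleting that row gives the columns of the stated matrix. ∎

**Lemma A.2.** *Let $f$ be $\Gamma$ or $\Phi$, and let $A$ be generic with sign matrix $S$. If $f_S$ is nondegenerate, then $f(B)=f(A)$ has finitely many solutions $B\in\mathbb R^{p\times q}$, and their entries are algebraic over $\mathbb Q(A)$. Otherwise, the solutions include a manifold of positive dimension through $A$.*

*Proof.* Suppose that $f_S$ is nondegenerate. Some $pq$ of its coordinates have a nonzero Jacobian determinant, so they are algebraically independent polynomials. Hence $K=\mathbb Q(f(A))$ has transcendence degree $pq$.

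If $f(B)=f(A)$, then $K\subseteq\mathbb Q(B)$, because $|b_{ik}|=\pm b_{ik}$. The field $\mathbb Q(B)$ has $pq$ generators, so it is algebraic over $K\subseteq\mathbb Q(A)$. The solution set is therefore countable. It is also semialgebraic, and hence finite.

If $f_S$ is degenerate, the rank of its differential is less than $pq$. This rank is maximal at the generic point $|A|$, and so is constant nearby. The constant rank theorem gives the last claim. ∎

### A.2 Proof of Proposition 3.1

**Lemma A.3.** *If $S$ has rank $q$, then $\Phi_S$ is nondegenerate.*

*Proof.* We use induction on $q$, the case $q=0$ being vacuous. By expanding a nonzero $q\times q$ minor, we find a row and a column whose deletion leaves a matrix $S'$ of rank $q-1$. Label both by $0$, and switch so that both are positive.

Take $u_{00}=1$, let the other entries of row $0$ and column $0$ be zero, and let the remaining block $U'$ be generic. Suppose that $V$ lies in the kernel of the differential at $U$.

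The coordinates not involving asset $0$ show that the corresponding block $V'$ lies in the kernel of ${\rm d}\Phi_{S'}$. So $V'=0$ by induction. The coordinates $\Gamma^-_{0j}$ give
$$\sum_{k:\,s_{jk}=-1}u_{jk}v_{0k}=0\qquad\text{for all }j\ne0.$$
By Lemma A.1, $v_{0k}=0$ for $k\ge1$. The coordinates $\Gamma^+_{0j}$ now give $v_{j0}=0$, and the squared norm of row $0$ gives $v_{00}=0$. ∎

*Proof of Proposition 3.1.* Part 1 follows from Lemmas A.2 and A.3.

*Part 2.* Let $A$ be generic and $\Phi(B)=\Phi(A)$. Equality of the Gram matrices gives orthogonal $Q$ and $Q'$ with
$$B=AQ,\qquad|B|=|A|Q'.$$
Fix $i$, and let $L_i$ be the field of real numbers algebraic over $\mathbb Q(A_{(i)})$. Since $S_{(i)}$ has rank $q$, Lemmas A.2 and A.3 show that $B_{(i)}$ has entries in $L_i$. Both $A_{(i)}$ and $|A_{(i)}|$ have rank $q$, so $Q$ and $Q'$ also have entries in $L_i$.

Choose a sign matrix $T$ with $|b_{il}|=t_{il}b_{il}$. Row $i$ of the two identities gives, for each $l$,
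$$\sum_k(t_{il}Q_{kl}-s_{ik}Q'_{kl})\,a_{ik}=0.$$
The numbers $a_{i1},\dots,a_{iq}$ are algebraically independent over $L_i$. As $i$ was arbitrary,
$$t_{il}Q_{kl}=s_{ik}Q'_{kl}\qquad\text{for all }i,k,l.$$
Thus $Q_{kl}\ne0$ forces $T_{\cdot l}$ to be parallel to $S_{\cdot k}$. The columns of $S$ are independent, so each column of $Q$ has only one nonzero entry. An orthogonal matrix with this property is a signed permutation, and $B\sim A$.

*Part 3.* If $\Phi_S$ is degenerate, Lemma A.2 gives infinitely many solutions. This covers $q>p$, since $\Phi$ has only $p^2$ coordinates. It remains to treat $q=p$ with $\Phi_S$ nondegenerate.

We use the following standard property of the mod-two degree (see Epstein, 1966). Let $h$ be a proper continuous map between manifolds of the same dimension, without boundary and with connected target. Consider the points $y$ such that $h$ is a local homeomorphism at every point of $h^{-1}(y)$, including those with empty fibre. Then the parity of $\#h^{-1}(y)$ is the same for all such $y$.

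Let $\mathcal N$ be the set of $p\times p$ matrices that have a zero column, or two columns equal up to sign. It is a finite union of subspaces of codimension $p\ge2$, and signed permutations act freely outside it. The map $\Phi$ is continuous and semialgebraic, and it is proper because it records the row norms. Hence $\Phi(\mathcal N)$ is closed and semialgebraic, of codimension at least two. Its complement $\Omega\subset\mathbb R^{p^2}$ is open and connected.

The quotient $\Phi^{-1}(\Omega)/\!\sim$ is a manifold without boundary, and $\Phi$ induces a proper map $h$ from it to $\Omega$. Points of $\Omega$ with a negative coordinate have no preimage, so the common parity is even.

Let $\mathcal E$ be the union of $\Phi(\mathcal N)$, the image of the matrices with a zero entry, and the critical values of all the maps $\Phi_T$. This is a null set, by Sard's theorem. Over points outside $\mathcal E$, the map $h$ is a local homeomorphism. Since $\Phi_S$ is a local diffeomorphism almost everywhere, $\Phi(A)\notin\mathcal E$ for almost every $A$ with sign matrix $S$. The fibre of $h$ through such an $A$ is nonempty and even, so it contains a second equivalence class. ∎

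### A.3 Proof of Proposition 3.2

Call a $p\times q$ sign matrix *admissible* if it has rank $q$ and either $p\ge q+2$, or $p=q+1$ and no two rows are parallel. The first lemma allows induction in the second case.

**Lemma A.4.** *Let $S$ be admissible with $p=q+1$ and $q\ge4$. There is a row whose deletion leaves rank $q$, and a column whose further deletion leaves no two rows parallel.*

*Proof.* The rows $s_i$ satisfy exactly one linear relation, up to scale. Let $D$ be its support. Deleting any row in $D$ leaves rank $q$.

We have $|D|\ge4$, because three pairwise non-parallel sign vectors are independent. To see this, switch columns so that the first vector is $\mathbf 1$. The columns of the resulting three-row matrix take at least three of the values $(1,\pm1,\pm1)^\top$, since otherwise two rows would be parallel. Any three of these values are independent.

Call $\{i,j\}$ a *$k$-pair* if rows $i$ and $j$ become parallel when column $k$ is deleted, that is, if $s_i\pm s_j=\pm2e_k$ for some choice of signs. Suppose that the lemma fails. Then, for every $k$ and every $h\in D$, some $k$-pair avoids $h$.

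If there is only one $k$-pair, it is disjoint from $D$. So $e_k$ lies in the span of the rows outside $D$. This can happen for at most $p-4=q-3$ values of $k$.

If there are two different $k$-pairs, they give a nontrivial relation among at most four rows. Then $D$ is their union, and $e_k$ lies in the three-dimensional span of the four rows in $D$. This span contains a vector with $q\ge4$ nonzero entries, so it contains at most two coordinate vectors.

The two cases account for at most $q-1$ values of $k$, a contradiction. ∎

**Lemma A.5.** *If $S$ is admissible, then $\Gamma_S$ is nondegenerate.*

*Proof.* We use induction on $q$, keeping $p-q$ fixed.

*Initial cases.* When $p\ge q+2$, we start from the vacuous case $q=0$. When $p=q+1$ and $q\ge1$, the absence of parallel rows forces $q\ge3$. For $q=3$, after switching and reordering, the rows are
$$(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1).$$
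The columns, together with $\mathbf 1$, form an orthogonal basis of $\mathbb R^4$. Each pair of rows agrees in exactly one column, and each column corresponds in this way to two disjoint pairs.

Let $U$ be generic, and write a kernel vector as $v_{ik}=u_{ik}w_{ik}$. The coordinates $\Gamma^+_{ij}$ give $w_{ik}+w_{jk}=0$ whenever rows $i$ and $j$ agree in column $k$. Hence $w_{\cdot k}=\sum_{l\ne k}c_{kl}S_{\cdot l}$ for some coefficients $c_{kl}$.

For such a pair and $l\ne k$, we then have $w_{il}+w_{jl}=2s_{ik}c_{lk}$. With $\{k,l,m\}=\{1,2,3\}$, the coordinate $\Gamma^-_{ij}$ gives
$$u_{il}u_{jl}\,c_{lk}+u_{im}u_{jm}\,c_{mk}=0.$$
The two pairs belonging to $k$ give a nonsingular system. So all the coefficients vanish, and $V=0$.

*Reduction to one scalar.* Choose a row whose deletion leaves rank $q$, and a column such that deleting both leaves an admissible matrix $S'$. Any column will do if $p\ge q+2$. Otherwise we use Lemma A.4. Label this row and column by $0$, and switch so that both are positive. Index the other rows by $1,\dots,n$ and the other columns by $1,\dots,r$, where $n=p-1$ and $r=q-1$.

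On $\{u_{00}>0\}$, use the coordinates $(\tau,\beta,\gamma,U')$, where $\tau>0$ and
$$u_{00}=\tau^{-1/2},\qquad u_{j0}=\tau^{1/2}\beta_j,\qquad u_{0k}=\gamma_k.$$
For $i,j,k\ge1$, the map $\Gamma_S$ becomes
$$\begin{aligned}\Gamma^+_{ij}&=\Gamma^+_{S',ij}(U')+\tau\beta_i\beta_j,&\qquad\Gamma^-_{ij}&=\Gamma^-_{S',ij}(U'),\\ \Gamma^+_{0j}&=\beta_j+\sum_{k:\,s_{jk}=1}\gamma_ku_{jk},&\Gamma^-_{0j}&=\sum_{k:\,s_{jk}=-1}\gamma_ku_{jk}.\end{aligned}$$
These are polynomials, and injectivity of the differential is an open condition. It is therefore enough to prove injectivity at one point with $\tau=0$.

Fix a generic $U'$ and let $N=n(n-1)/2$. Write
$$J=(J^+,J^-):\mathbb R^{n\times r}\to\mathbb R^N\times\mathbb R^N$$
for the differential of $\Gamma_{S'}$ at $U'$, which is injective by induction. Let $K_0$ be the $n\times r$ matrix with entries $\mathbb 1\{s_{jk}=-1\}u_{jk}$. It has rank $r$, by Lemma A.1 applied to $S$.

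At $\tau=0$, a kernel vector $(\dot\tau,\dot\beta,\dot\gamma,V)$ satisfies
$$J^+V=-\dot\tau\,(\beta_i\beta_j)_{i<j},\qquad J^-V=0,\qquad(K_0\dot\gamma)_j+\sum_{k:\,s_{jk}=-1}\gamma_kv_{jk}=0,\tag{4}$$
and $\dot\beta$ is a linear function of $(\dot\gamma,V)$. If $\dot\tau=0$, then $V$, $\dot\gamma$ and $\dot\beta$ vanish in turn. It remains to choose $\beta$ and $\gamma$ so that (4) forces $\dot\tau=0$.

We need two facts. First, the vectors $(\beta_i\beta_j)_{i<j}$ span $\mathbb R^N$, as is seen by taking $\beta=e_i+e_j$. Second, identify $\mathbb R^N$ with the symmetric $n\times n$ matrices $W$ with zero diagonal. Then
$$\{(J^-)^\top W\}_{ik}=\sum_{j:\,s_{jk}\ne s_{ik}}W_{ij}u_{jk}=(K_i^\top w_i)_k,\tag{5}$$
where $w_i=(W_{ij})_{j\ne i}$. Here $K_i$ is the $(n-1)\times r$ matrix of Lemma A.1 applied to $S_{(0)}$ and row $i$, so it has rank $r$.

*The case $n\ge r+2$.* Take $\gamma=0$. Suppose that, for every $\beta$, (4) has a solution with $\dot\tau\ne0$. Then the range of $J$ contains $\mathbb R^N\times\{0\}$, so $nr=N+\operatorname{rank}J^-$. It follows that
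$$\dim\ker(J^-)^\top=2N-nr=n(n-1-r).$$
Now consider all $n\times n$ matrices with zero diagonal, symmetric or not, such that $K_i^\top w_i=0$ for every $i$. They form a space of the same dimension $n(n-1-r)$, which contains $\ker(J^-)^\top$ by (5). So all of them are symmetric. But $n-1-r\ge1$, so this space contains a matrix with exactly one nonzero row. Having zero diagonal, that matrix is not symmetric, a contradiction.

*The case $n=r+1$.* Now $J$ and $K_1,\dots,K_n$ are invertible. Choose $y\ne0$ with $y^\top K_0=0$, and an index $i$ with $y_i\ne0$. Row $i$ is not parallel to row $0$, so $s_{ik}=-1$ for some $k$. Take $\gamma=e_k$. The last equation of (4) gives
$$\ell(V):=\sum_{j:\,s_{jk}=-1}y_jv_{jk}=0.$$
Suppose that, for every $\beta$, (4) has a solution with $\dot\tau\ne0$. Then $\ell$ vanishes on $J^{-1}(\mathbb R^N\times\{0\})=\ker J^-$. Hence the coefficient matrix of $\ell$ equals $(J^-)^\top W$ for some symmetric $W$ with zero diagonal.

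If $s_{jk}=1$, row $j$ of this coefficient matrix is zero, so $w_j=0$ by (5). By symmetry, $W_{ij}=0$ for all such $j$. Entry $(i,k)$ of (5) now reads
$$y_i=\sum_{j:\,s_{jk}=1}W_{ij}u_{jk}=0,$$
a contradiction. This completes the induction. ∎

*Proof of Proposition 3.2.* Part 1 follows from Lemmas A.2 and A.5. If $q\ge p$, then $pq>p(p-1)$ and $\Gamma_S$ is degenerate. Part 3 follows from Lemma A.2, since almost every $A$ is interior to $\mathcal A_1$.

For part 2, let $A$ be generic and $\Gamma(B)=\Gamma(A)$. Fix $i$ and define $L_i$ as in Appendix A.2. The matrix $S_{(i)}$ is admissible, so $B_{(i)}$ has entries in $L_i$ by Lemmas A.2 and A.5. By (2),
$$A_{(i)}a_i=B_{(i)}b_i.$$
The left kernel of $B_{(i)}$ has a basis with entries in $L_i$. For each basis vector $y$, we have $y^\top A_{(i)}a_i=0$. The entries of $a_i$ are independent over $L_i$, so $y^\top A_{(i)}=0$. Hence the column space of $B_{(i)}$ contains that of $A_{(i)}$. The latter has dimension $q$, so the two are equal.

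The matrix $A_{(i)}A_{(i)}^\top-B_{(i)}B_{(i)}^\top$ is diagonal, and its columns lie in this common space. That space contains no coordinate vector, because $p-2\ge q$ and any $q$ rows of $A$ are independent. So the matrix is zero.

Varying $i$ shows that $A$ and $B$ have the same row norms, that is, $\Phi(B)=\Phi(A)$. The proof of Proposition 3.1(2) now gives $B\sim A$. ∎

### A.4 Proof of Proposition 3.3

For $x\in\mathbb R^p$, write $\bar x=(x^+,x^-)\in\mathbb R^{2p}$. Let $v_1,\dots,v_{2q}$ be the vectors $\pm A_{\cdot k}$. We claim that
$$\bar x=\sum_mc_m\bar v_m\quad\Longrightarrow\quad\text{at most one }c_m\text{ is nonzero}.\tag{6}$$
The claim is unaffected by positive row scaling, so we may take $A$ generic. Let $I$ be the support of $c$, and suppose that $t=|I|\ge2$. Say that asset $i$ *splits* $I$ if the numbers $v_{im}$, $m\in I$, take both signs.

At least $t$ assets split $I$. If $I$ contains two opposite vectors, all $p\ge2q\ge t$ assets do so. Otherwise, the sign vectors of the $v_m$, $m\in I$, are $t$ distinct columns of $S$, up to sign. They remain independent after any row is deleted. Let $h$ be the number of splitting rows. All other rows equal $\pm\mathbf 1$, so $h\ge1$, and deleting one splitting row leaves rank at most $h$. Hence $h\ge t$.

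Choose $t$ splitting assets. For each of them, $x_i^+=0$ or $x_i^-=0$, and so
$$\sum_{m\in I_i}c_m|v_{im}|=0,$$
where $I_i\ne\emptyset$ consists of those $m\in I$ for which $v_{im}$ has a given sign. Opposite vectors never both occur in $I_i$. The coefficients $|v_{im}|$ in these $t$ equations are therefore distinct entries of $|A|$. Let $n$ be their number.

Each equation expresses one of its coefficients through its other coefficients and the ratios of the $c_m$. All $n$ coefficients thus lie in a field generated by $(n-t)+(t-1)=n-1$ elements. This contradicts genericity and proves (6). Taking $x=0$ in (6) also shows that the $\bar v_m$ are linearly independent.

Return to $A\in\mathcal A_0$, and let $H'$ be the angular measure of $X'$. Equality of the balls, the balance condition and the identity $\omega_i^+\omega_i^-=0$ give
$$\int\bar\omega\bar\omega^\top\,{\rm d}H'(\omega)=\sum_m\bar v_m\bar v_m^\top.\tag{7}$$
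If $w$ is orthogonal to all the $\bar v_m$, then $\int(w^\top\bar\omega)^2\,{\rm d}H'=0$. So $\bar\omega$ lies in their span for $H'$-almost every $\omega$. By (6), $H'$ is concentrated on the points $v_m/\|v_m\|$. The matrices $\bar v_m\bar v_m^\top$ are linearly independent, so (7) forces the masses to be $\|v_m\|^2$. ∎

### A.5 Proof of Proposition 3.4

For almost every $A$, identification holds. In addition, the differential at $|A|$ of $\Phi_S$ (for $\mathcal A_0$) or of $\Gamma_S$ (for $\mathcal A_1$) is injective, by Lemma A.3 or A.5. On $\mathcal A_0$, differences of $\Phi$ and of $\Gamma$ have the same norm. In both cases there is therefore $c>0$ such that
$$\|\Gamma(B)-\Gamma(A)\|\ge c\|B-A\|$$
for all $B\in\mathcal A$ near $A$. By invariance under $\sim$, the required inequality holds whenever $d(A,B)<\delta$, for some $\delta>0$.

On the compact set $\{B\in\mathcal A:d(A,B)\ge\delta\}$, the continuous function $\|\Gamma(B)-\Gamma(A)\|$ is positive by identification, and $d(A,B)$ is bounded. This proves the first claim. The second follows from
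$$\|\Gamma(\widehat A)-\Gamma(A)\|\le\|\Gamma(\widehat A)-\widehat\Gamma\|+\|\widehat\Gamma-\Gamma(A)\|\le2\|\widehat\Gamma-\Gamma(A)\|.\qquad∎$$

### A.6 Proof of Proposition 3.5

Write $A=FQ$ and $|A|=GQ'$, with $Q$ and $Q'$ orthogonal. Put $E=Q^\top PQ$, $E'=Q'^\top P'Q'$ and $u_{ik}=|a_{ik}|$. Then (3) becomes
$$\sum_k(E_{kk}-E'_{kk})u_{ik}^2+2\sum_{k<l}(s_{ik}s_{il}E_{kl}-E'_{kl})u_{ik}u_{il}=0.$$
This is a linear system in the $q^2$ unknowns $E_{kk}-E'_{kk}$ and $\pm E_{kl}-E'_{kl}$. Row scaling does not change its solutions, so we may take $A$ generic.

Select the rows $i(k,l,\pm)$, together with $q$ further rows $i(1),\dots,i(q)$. Within each row, the nonzero coefficients are distinct monomials in that row's own variables. Different nonzero terms in the expansion of the determinant therefore cannot cancel. One nonzero term pairs row $i(k)$ with $E_{kk}-E'_{kk}$, and row $i(k,l,\pm)$ with $\pm E_{kl}-E'_{kl}$. So the determinant is nonzero.

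It follows that (3) holds exactly when $E=E'$ and this matrix is diagonal. Such pairs form a space of dimension $q$. For almost every one of them, $P=QEQ^\top$ has distinct eigenvalues. Then $O$ equals $Q$ up to the order and signs of its columns, and $FO\sim FQ=A$. ∎
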